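\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{The Cost of Rejecting Invalid Tours:\\ Sharp Limits of Entropy-Guided Sampling on Flat Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Entropic Discrete Langevin Proposal samples tours of $n$ cities by proposing all positions independently and rejecting any proposal that repeats a city. We determine how fast this scheme can be made on a flat landscape, meaning an energy $\sum_i f(\theta_i)$, which is constant on tours. For every encoding of the cities, every $f$ and every tuning, its Metropolis-adjusted versions have relaxation time at least $(e-o(1))n^2$. Those that keep no auxiliary variable between steps have mixing time at least $(e-o(1))n^2\log n$. One explicit sampler without entropy guidance attains both constants. For general energies with bounded gradient, the adjusted sampler at stationarity moves only $O(\sqrt t)$ distinct cities in $t$ steps, in expectation. The rejection rule causes the slowdown: with a finite quadratic penalty in its place, plain discrete Langevin sampling produces a nearly uniform tour in $O(n\log n)$ expected steps.
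\end{abstract}

\section{Introduction}

The Discrete Langevin Proposal (DLP) \cite{zhang} turns one gradient evaluation into independent proposals for all coordinates. Mohanty, Bhattacharya and Zhang \cite{edlp} couple it to a continuous variable through local entropy, with the aim of exploring flat modes. They call the result the Entropic Discrete Langevin Proposal (EDLP), and their motivating example is the Traveling Salesman Problem (TSP).

The convergence bounds of \cite[Theorems 5.5 and 5.6]{edlp} are stated on product domains, and tours do not form one. The TSP experiment therefore writes each city in binary and discards every proposal that repeats a city. Later work keeps this rule with a one-hot encoding \cite{hiss}.

We ask how good a convergence guarantee for this procedure could be. There is much to optimize: two stepsizes, the coupling strength, the encoding, and the extension of the energy away from tours. We find a quadratic barrier even when all tours are equally likely. Informally, a proposal is rarely valid unless only $O(1)$ positions try to change, so a typical city is released with probability about $1/n$. Another position must independently choose that city, which costs a second factor of $1/n$. Our contributions are the following.

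\begin{itemize}
\item On flat landscapes (Assumption~\ref{ass:flat}), the best relaxation time of the adjusted samplers is $(e+o(1))n^2$. The best mixing time of those that keep no auxiliary variable between steps is $(e+o(1))n^2\log n$. Both optima are attained without entropy guidance (Theorem~\ref{thm:flat} and Proposition~\ref{prop:star}).

\item If the gradient is bounded by $G$ (Assumption~\ref{ass:grad}), at most $60e^G\sqrt t$ cities move in $t$ steps, in expectation. This holds for the adjusted entropic sampler at stationarity, and from any start for all versions that keep no auxiliary variable (Theorem~\ref{thm:sqrt}).

\item For the binary encoding of \cite{edlp} and zero energy, the best relaxation time of the adjusted samplers is $(e^2/8+o(1))(n\log_2n)^2$. With bounded partial derivatives and fixed, stable auxiliary parameters, both algorithms of \cite{edlp} need $n^{2-o(1)}$ steps to move half of the cities (Theorem~\ref{thm:binary}).

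\item For the uniform target, a quadratic penalty in place of rejection brings the expected cost down to $O(n\log n)$ steps (Proposition~\ref{prop:penalty}).
\end{itemize}

\section{Related Works}

\textbf{Gradient-Based Discrete Sampling.}
Locally informed proposals are due to Zanella \cite{zanella}, who treats permutations through swap moves. Gradient approximations \cite{gwg} and factorized proposals \cite{zhang} followed. Convergence guarantees on product domains appear in \cite{pynadath,edlp,bach,gissler}. They do not cover rejection onto a constraint set.

\textbf{Limits of Sampler Families.}
Pozza and Zanella \cite{pozza} bound the spectral gaps of multiproposal samplers uniformly over the design. Boyd, Diaconis and Xiao \cite{boyd} optimize the spectral gap over all symmetric chains on a graph. Our problem is of this kind, with the constraint that moves come from a product law. We begin by averaging out the auxiliary variable, an idea used in the comparison of auxiliary and marginal samplers in \cite{titsias}.

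\textbf{Product Laws and Permutations.}
The probability that a product law yields a permutation is a permanent. Sharp bounds on permanents in terms of row norms are given in \cite{bristiel}. The closest work we know is by Huang \cite{huang}, who uses an entropy inequality for the permanent to show that a mixture of product laws needs order $n!$ components to approximate a uniform permutation. Our constructions use classical results on card shuffling \cite{ds,fow,diaconis,clr}, and our mixing lower bound adapts the classical count of untouched cards.

An argument that allows constant entropy per step stops at order $\log n!\sim n\log n$ steps. To reach $n^2\log n$ we study which cities a valid proposal can move. We know of no earlier quadratic lower bound for these samplers.

\section{Preliminaries}

\textbf{Target Distribution.}
An \emph{encoding} assigns distinct vectors $z_1,\dots,z_n\in\mathbb R^k$ to the cities, with $k$ arbitrary. A word $x\in[n]^n$ is represented by $\theta=(z_{x_1},\dots,z_{x_n})\in\mathbb R^d$, where $d=nk$. A \emph{tour} is a word $\sigma\in S_n$. The target is $\pi(\sigma)\propto\exp U(\theta)$ on tours, with $U$ differentiable at every tour. The \emph{binary encoding} has $n=2^k$ and uses all of $\{0,1\}^k$.

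\textbf{Entropic Discrete Langevin Proposal.}
The joint target is $\tilde\pi(\sigma,\theta_a)\propto\pi(\sigma)\exp(-\|\theta-\theta_a\|^2/(2\eta))$, with $\theta_a\in\mathbb R^d$. A position $i$ holding city $u$ proposes city $v$ with probability
\begin{equation}\label{eq:prop}
q_i(v\mid\sigma,\theta_a)\propto\exp\Big(\tfrac12\Big\langle\nabla_iU(\theta)+\frac{\theta_{a,i}-z_u}{\eta},\,z_v-z_u\Big\rangle-\frac{\|z_v-z_u\|^2}{2\alpha}\Big),
\end{equation}
independently of the other positions. For the binary encoding this factorizes over bits. The auxiliary proposal is
\begin{equation}\label{eq:aux}
\theta_a'=\theta_a+\frac{\alpha_a}{2\eta}(\theta-\theta_a)+\sqrt{\alpha_a}\,\xi,\qquad\xi\sim\mathcal N(0,I).
\end{equation}
A proposed word that is not a tour is rejected.

\textbf{Samplers.}
EDULA accepts every tour. EDMALA applies a joint Metropolis--Hastings test for $\tilde\pi$. Their Gibbs-like-update (GLU) versions \cite[Appendix B]{edlp} draw a fresh $\theta_a\sim\mathcal N(\theta,\eta I)$ in each step and then update $\sigma$ with $\theta_a$ fixed. DULA and DMALA omit $\theta_a$ and the coupling term.

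We call DMALA, EDMALA and EDMALA-GLU \emph{adjusted}. They are reversible, EDMALA on the joint space and the other two on $S_n$. We call DULA, DMALA and both GLU versions \emph{memoryless}. For them the tour $\sigma_t$ is itself a Markov chain.

\textbf{Convergence Measures.}
For a stationary reversible chain $(x_t)$, let
\[
\Gap=\inf_F\frac{\E(F(x_1)-F(x_0))^2}{2\operatorname{Var}F(x_0)},\qquad\trel=1/\Gap.
\]
The mixing time $\tmix$ is the first $t$ at which the law of $\sigma_t$ is within total variation distance $1/4$ of $\pi$ from every initial tour. In this definition EDMALA starts with $\theta_a\sim\mathcal N(\theta,\eta I)$. Logarithms are natural unless a base is shown.

\section{Reduction to Independent Proposals}\label{sec:red}

\subsection{Auxiliary Variable: A Product Envelope}

We describe a step by its increment $\tau=\sigma_1\circ\sigma_0^{-1}$. The position that held city $u$ holds city $\tau u$ afterwards.

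\begin{lemma}\label{lem:env}
Consider a step of a memoryless sampler, or of EDMALA at stationarity. Let $Q_\sigma(u,v)$ be the mean of $q_{\sigma^{-1}u}(v\mid\sigma,\theta_a)$ over $\theta_a\sim\mathcal N(\theta,\eta I)$. Then $Q_\sigma$ is a stochastic matrix, and
\[
\PP(\tau=\tau_0\mid\sigma_0=\sigma)\le\prod_uQ_\sigma(u,\tau_0u)\qquad\text{for all }\tau_0\in S_n\setminus\{\id\}.
\]
\end{lemma}

Indeed, given $\sigma_0=\sigma$, the blocks $\theta_{a,i}$ are independent, and position $i$ uses only its own block. So the proposed word has a product law, and any move must first be proposed.

\subsection{Valid Proposals: The Cost of Moving a City}

For a stochastic matrix $Q$ on $[n]$, define
\[
h_u=1-Q(u,u),\qquad g_u=\sum_{w\ne u}Q(w,u),\qquad\Lambda=\sum_uh_u=\sum_ug_u,\qquad H=\sum_u\big(1-\max_vQ(u,v)\big).
\]
Thus $h_u$ is the probability that $u$ is released, and $g_u$ is the expected number of other positions that choose it. A permutation \emph{swaps} $u$ and $v$ if $(u\,v)$ is one of its cycles.

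\begin{lemma}\label{lem:valid}
Let $X_u\sim Q(u,\cdot)$ be independent.
\begin{enumerate}
\item[(i)] $\PP(X\in S_n)\le e^{-H/20}$.
\item[(ii)] $\PP(X\in S_n,\ X_u\ne u)\le4h_ug_ue^{-H/20}$ for every $u$.
\item[(iii)] If $h_v,g_v\le\varepsilon$ for all $v\in L\subseteq[n]$, then for every $u\in L$,
\[
\sum_{v\in L\setminus\{u\}}\PP(X\in S_n\text{ moves both $u$ and $v$ but does not swap them})\le\varepsilon^3(\Lambda+2).
\]
\end{enumerate}
\end{lemma}

This lemma and all later results are proved in Appendix~\ref{app}.

\section{Theoretical Analysis}

We use two alternative assumptions on the energy.

\begin{assumption}[Flat landscape]\label{ass:flat}
$U(\theta)=\sum_if(\theta_i)$ for a differentiable $f:\mathbb R^k\to\mathbb R$.
\end{assumption}

\begin{assumption}[Bounded gradient]\label{ass:grad}
$|\langle\nabla_iU(\theta),z_v-z_w\rangle|\le G$ at every tour, for all $i,v,w$.
\end{assumption}

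Under Assumption~\ref{ass:flat}, $\pi$ is uniform. The gradient of $f$ is unrestricted and may be used to steer the proposal. Assumption~\ref{ass:grad} covers the TSP energy of \cite{edlp}, which is minus a weighted sum of the lengths $\|\theta_i-\theta_{i+1}\|$. If the weights lie in $[0,w_{\max}]$ and are held constant when differentiating, one may take $G=2w_{\max}\max_{v,w}\|z_v-z_w\|$.

\subsection{Sharp Lower Bounds for Flat Landscapes}

\begin{theorem}\label{thm:flat}
Under Assumption~\ref{ass:flat}, the following hold as $n\to\infty$, uniformly over the encoding, $f$, $\alpha$, $\alpha_a$ and $\eta$.
\begin{enumerate}
\item[(a)] DMALA, EDMALA and EDMALA-GLU have $\trel\ge(e-o(1))\,n^2$.
\item[(b)] DMALA and EDMALA-GLU have $\tmix\ge(e-o(1))\,n^2\log n$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:star} shows that both constants are optimal. For comparison, random transpositions have relaxation time $n/2$ and mixing time $(\frac12+o(1))n\log n$ \cite{ds}. The proof does not use the form of \eqref{eq:prop}. It applies to every symmetric random walk on $S_n$ whose steps, other than the identity, are dominated by a product law.

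The constant comes from the following trade-off. Suppose that $\lambda$ typical cities are released per step on average. The others must stay in place during a move, which costs a factor $e^{-\lambda}$. Exchanges through a few exceptional cities then give a rate of at most $\lambda e^{-\lambda}/n^2$, whose maximum is $1/(en^2)$. Swaps between typical cities can be more frequent than this, but only by repeatedly exchanging the same pairs. Lemma~\ref{lem:graph} limits their useful rate to $\frac12\lambda^2e^{-\lambda}/n^2$, and shows that combining the two mechanisms gains nothing.

\subsection{A Square-Root Law for General Energies}

Let $D_t$ be the number of cities that change position at least once in the first $t$ steps.

\begin{theorem}\label{thm:sqrt}
Under Assumption~\ref{ass:grad}, run a memoryless sampler from any tour, or EDMALA from $\tilde\pi$. For every encoding, tuning, $n$ and $t$,
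\[
\E D_t\le60\,e^G\sqrt t.
\]
If also $n\ge8$ and $\pi$ is invariant under cyclic shifts of the positions, as in the TSP, then these samplers have $\tmix\ge n^2/(240e^G)^2$.
\end{theorem}

Two tours visited in the first $t$ steps differ in at most $D_t$ positions. So if $G$ is bounded and $t=o(n^2)$, the sampled tours are close to one another whether or not they lie in a flat mode.

\subsection{Lower Bounds for the Binary Encoding}

\begin{theorem}\label{thm:binary}
Use the binary encoding, so that $d=n\log_2n$.
\begin{enumerate}
\item[(a)] If $U\equiv0$, every adjusted sampler has $\trel\ge(e^2/8-o(1))d^2$, uniformly over the tuning. DMALA attains this when each bit is proposed to flip with probability $2/d$.
\item[(b)] Fix $G_\infty$, $\eta$ and $\alpha_a\in(0,4\eta)$, and suppose that $\|\nabla U\|_\infty\le G_\infty$ at every tour. Run EDULA or EDMALA from any tour, with $\theta_a=\theta$ initially. There is $C=C(G_\infty,\eta,\alpha_a)$ such that, for every $\alpha$ and every $t\le n^2$,
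\[
\E D_t\le1+e^{C\sqrt{\log n}}\,t/n.
\]
This holds whether or not $\theta_a$ is updated on a rejected step.
\end{enumerate}
\end{theorem}

Part (b) uses the encoding and initialization of \cite{edlp}, and covers its TSP energy with $G_\infty=2w_{\max}$. The condition $\alpha_a<4\eta$ makes the recursion \eqref{eq:aux} stable.

\section{Constructions}\label{sec:con}

\subsection{An Optimal Sampler with Rejection}

The \emph{star encoding} takes $z_n=0$ and lets $z_1,\dots,z_{n-1}$ be the standard basis of $\mathbb R^{n-1}$.

\begin{proposition}\label{prop:star}
Use the star encoding, $\alpha=1/(5\log n)$, and $U(\theta)=\sum_if(\theta_i)$ with $f(y)=(5s-4s^2)\log n$, where $s=\sum_jy_j$. Then DMALA has $\trel=(e+o(1))n^2$ and $\tmix=(e+o(1))n^2\log n$.
\end{proposition}

Here the position holding city $n$ proposes a uniform city, and every other position proposes city $n$ with probability about $1/n$.

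\subsection{A Faster Sampler with a Penalty}

\begin{proposition}\label{prop:penalty}
Use the one-hot encoding, $\alpha=1/(2\log n)$ and $U(\theta)=-\log n\,\|\sum_i\theta_i\|^2$. Run DMALA from any tour on the full domain $[n]^n$, with target proportional to $e^U$. There is an absolute constant $C$ such that, for $m=\lceil Cn\log n\rceil$, the state at the $m$-th return to $S_n$ is within total variation distance $o(1)$ of uniform. The expected time of that return is at most $em$.
\end{proposition}

A swap can now take two steps. The first creates a repeated city and a missing one. The gradient then tells the two colliding positions which city is missing, so no coincidence is needed.

\section{Discussion}

\subsection{Limitations}
For EDMALA with a persistent auxiliary variable we prove the relaxation bound with constant $e$, but not the logarithmic factor in the mixing time. EDULA with a persistent auxiliary variable is covered only by Theorem~\ref{thm:binary}(b). The lower bounds do not address energies whose gradients are both large and non-separable. Proposition~\ref{prop:penalty} concerns the uniform target only. Throughout, $\theta_a$ ranges over $\mathbb R^d$, as in Algorithm~1 of \cite{edlp}, and we count steps rather than arithmetic operations.

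\subsection{Conclusion}
On flat landscapes of tours, adjusted discrete Langevin sampling with rejection is slower than random swaps by a factor of order $n$, even with the best encoding and tuning. Entropy guidance does not change the optimal constant. Allowing brief visits to invalid words recovers the lost factor.

\appendix
\section{Proofs}\label{app}

We use three published results.
\begin{enumerate}
\item[(F1)] The bin counts $\nu_v$ of independent balls, not necessarily identically distributed, are negatively associated \cite{dr}. In particular $\E\prod_v\phi(\nu_v)\le\prod_v\E\phi(\nu_v)$ for nonnegative nondecreasing $\phi$.
\item[(F2)] The walk on $S_n$ that applies each transposition $(u\,v)$ at rate $w_{uv}$ has the same spectral gap as the graph Laplacian with weights $w_{uv}$ \cite{clr}. So a symmetric walk that applies each $(u\,v)$ with probability at least $w_{uv}$ has at least that gap.
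\item[(F3)] Fix $\delta>0$. The shuffle that applies $(u\,v)$, with $u,v$ independent and uniform in $[n]$, is within total variation distance $o(1)$ of uniform after $(\frac12+\delta)n\log n$ steps \cite{ds}. The same holds after $(1+\delta)n\log n$ steps of the star shuffle, which applies $(u\,n)$ with $u$ uniform in $[n]$ \cite{fow,diaconis}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:valid}}

Let $\nu_v=|\{u:X_u=v\}|$, and let $N=\frac12\sum_v|\nu_v-1|$ be the number of missing cities. Put $s_v=\operatorname{Var}\nu_v$. Then
\[
\sum_vs_v=\sum_u\Big(1-\sum_vQ(u,v)^2\Big)\ge H.
\]
If $s_v\ge2$, then $\E|\nu_v-1|\ge\E\nu_v-1\ge s_v/2$. If $s_v\le2$, we use
\[
1-2\PP(\nu_v\ne1)\le|\E(-1)^{\nu_v}|=\prod_u|1-2Q(u,v)|\le e^{-2s_v}
\]
to get $\E|\nu_v-1|\ge(1-e^{-2s_v})/2\ge s_v/5$. Hence $\E N\ge H/10$. By (F1),
\[
\E2^{-N}\le\prod_v\big(1-\tfrac12\PP(\nu_v=0)\big)\le e^{-H/20}.
\]
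Thus $\PP(N\le j)\le2^je^{-H/20}$, and $j=0$ gives (i).

For (ii), the event requires $X_u\ne u$ and some $w\ne u$ such that $X_w=u$ and $X$ is injective off $\{u,w\}$. For fixed $w$ these three events are independent, and the last implies $N\le2$. Summing over $w$ gives (ii).

For (iii), there are three cases.
\begin{itemize}
\item If $X_u\ne v$ and $X_v\ne u$, the preimages of $u$ and $v$ are distinct and lie outside $\{u,v\}$. The probability is at most $h_ug_uh_vg_v\le\varepsilon^3h_v$.
\item If $X_u=v$ and $X_v\ne u$, the preimage of $u$ lies outside $\{u,v\}$. The probability is at most $Q(u,v)h_vg_u\le\varepsilon^2Q(u,v)$.
\item If $X_v=u$ and $X_u\ne v$, the probability is likewise at most $\varepsilon^2Q(v,u)$.
\end{itemize}
The sum over $v$ is at most $\varepsilon^3\Lambda+\varepsilon^2(h_u+g_u)$. \qed

\subsection{Proof of Theorem~\ref{thm:flat}}

We first prove the inequality on weighted graphs that determines the constant.

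\begin{lemma}\label{lem:graph}
Let $L$ be a finite set with $|L|\ge2$, let $b_u\ge0$, and let $S$ be a symmetric nonnegative matrix on $L$ with zero diagonal. Suppose that
\[
|B|\le\sum_{u\in B}\Big(b_u^2+\sum_{v\in L\setminus B}S(u,v)^2\Big)\qquad\text{for all }B\subseteq L\text{ with }|B|\le2.
\]
Then $|L|\le\sum_ub_u+2^{-1/2}\sum_{u,v}S(u,v)$, where the last sum is over ordered pairs.
\end{lemma}

\begin{proof}
Put $r_u=\max(1-b_u^2,0)$. Since $1\le b_u+\sqrt{r_u}$, it suffices to show that $\sum_{u,v}S(u,v)\ge\sum_u\sqrt{2r_u}$.

Let $s_u=\sum_vS(u,v)$. Each $u$ selects one incident edge of largest weight, and we call that weight $M_u$. The hypothesis for $B=\{u\}$ gives $M_us_u\ge r_u$.

An edge of weight $s$ contributes $2s$ to $\sum_{u,v}S(u,v)$. Give $s/2$ to each endpoint. Give the remaining $s$ to the endpoint that selected the edge, if any, or share it if both did.

If the edge selected by $u$ is not selected by its other endpoint, then $u$ receives $s_u/2+M_u\ge\sqrt{2M_us_u}\ge\sqrt{2r_u}$.

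Otherwise $u$ and some $v$ select the same edge, of weight $M$. Together they receive $(s_u+s_v)/2+M$. If $r_u$ or $r_v$ is zero, the preceding estimate suffices. If both are positive, put $T=s_u+s_v-2M$. The hypothesis for $B=\{u,v\}$ gives $MT\ge r_u+r_v$. So the pair receives
\[
T/2+2M\ge2\sqrt{MT}\ge2\sqrt{r_u+r_v}\ge\sqrt{2r_u}+\sqrt{2r_v}.\qedhere
\]
\end{proof}

\emph{Setting.} Under Assumption~\ref{ass:flat}, the matrix $Q_\sigma$ does not depend on $\sigma$. Call it $K$, and let $X_u\sim K(u,\cdot)$ be independent. By reversibility and Lemma~\ref{lem:env}, the stationary increment satisfies
\begin{equation}\label{eq:dom}
\tau\overset{d}{=}\tau^{-1},\qquad\PP(\tau=\tau_0)\le\PP(X=\tau_0)\quad\text{for }\tau_0\ne\id.
\end{equation}
Let $\psi:[n]\to\mathbb R$ have mean $\bar\psi$. Apply the definition of the gap to the functions $\sigma\mapsto\psi(\sigma(i))$ and sum over $i$. This gives
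\begin{equation}\label{eq:test}
\Gap\cdot\sum_u(\psi(u)-\bar\psi)^2\le\tfrac12\E\sum_u(\psi(\tau u)-\psi(u))^2.
\end{equation}
DMALA and EDMALA-GLU are Markov chains on $S_n$ that are invariant under relabeling positions. Their increments are therefore independent copies of $\tau$, from any start.

Suppose that $\PP(\tau\ne\id)<n^{-3}$. Then \eqref{eq:test} with the indicator of one city gives $\Gap\le2n^{-3}$, and the chains in (b) stay put for $en^2\log n$ steps with probability $1-o(1)$. So we may assume that $\PP(\tau\ne\id)\ge n^{-3}$. Below, $n$ is large and all error terms are uniform in $K$.

\medskip
\emph{Step 1: the proposal is close to an involution.}
By Lemma~\ref{lem:valid}(i), $H(K)\le60\log n$. Let $\rho_0(u)$ maximize $K(u,\cdot)$, and put $j=\lceil\log^2n\rceil$. The probability that $X$ differs from $\rho_0$ in at least $j$ places is at most $H(K)^j/j!=o(n^{-3})$. By \eqref{eq:dom}, there is a permutation $\tau_0$ such that $\tau_0$ and $\tau_0^{-1}$ each differ from $\rho_0$ in fewer than $j$ places. Hence $\rho_0(\rho_0(u))=u$ for all but at most $2j$ cities. Let $\rho$ equal $\rho_0$ on the cities with this property and fix the others. Then $\rho$ is an involution.

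Put $Y=\rho\circ X$. Its coordinates are independent, with rows $K'(u,v)=K(u,\rho v)$. From now on $h_u$, $g_u$ and $\Lambda$ refer to $K'$. We have $\Lambda\le H(K)+2j\le3\log^2n$. Define
\[
\varepsilon=\frac{\log^3n}{n},\qquad\zeta=\varepsilon^3(\Lambda+2)=o(n^{-2}),\qquad L_0=\{u:h_u,g_u,h_{\rho u},g_{\rho u}\le\varepsilon\}.
\]
The set $L_0$ is $\rho$-invariant and omits at most $4\Lambda/\varepsilon\le12n/\log n$ cities.

Let $c=\rho\tau$ if $\tau\ne\id$, and $c=\id$ otherwise. By \eqref{eq:dom},
\begin{equation}\label{eq:c}
c\overset{d}{=}\rho c^{-1}\rho,\qquad\PP(c=c_0)\le\PP(Y=c_0)\ \text{ for }c_0\ne\id,\qquad\tau u\in\{cu,\rho cu\}.
\end{equation}
Define $W(u,u)=\PP(cu=u)$, and $W(u,v)=\PP(c\text{ swaps }u\text{ and }v)$ for $u\ne v$. This matrix is symmetric, and \eqref{eq:c} gives $W(\rho u,\rho v)=W(u,v)$.

For a nonempty $\rho$-invariant set $A$, let $W_A$ be the restriction of $W$ to $A$, and let $\beta_A$ be its largest eigenvalue. By Perron--Frobenius, $\beta_A=\|W_A\|$ and there is a corresponding nonnegative unit eigenvector $\psi_A$. Adding $\psi_A\circ\rho$ and normalizing, we may take it to be $\rho$-invariant. Extend it by zero outside $A$.

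\medskip
\emph{Step 2: every large set contains a trap.}
We claim that every $\rho$-invariant $L\subseteq L_0$ with $|L|\ge n-13n/\log n$ contains a nonempty $\rho$-invariant set $A$ with
\begin{equation}\label{eq:trap}
|A|\le4,\qquad1-\beta_A\le\frac{e^{2\varepsilon}}{e|L|^2}+\zeta=\frac{1+o(1)}{en^2}.
\end{equation}
We call such a set a \emph{trap}. For distinct $u,v\in L$, put
\[
x_u=\PP(Y_u\notin L),\qquad y_u=\PP\big(Y(L^c)\cap L=\{u\}\big),\qquad S(u,v)=\tfrac12\big(K'(u,v)+K'(v,u)\big),
\]
and let $S(u,u)=0$ and $p=\PP(Y(L^c)\cap L=\emptyset)$. The events defining $p$ and the $y_u$ are disjoint, so $\sum_uy_u\le1-p$. Also
\[
\lambda:=\sum_{u\in L}h_u=\lambda_1+\lambda_2,\qquad\text{where }\lambda_1=\sum_{u\in L}x_u,\quad\lambda_2=\sum_{u,v\in L}S(u,v).
\]

Suppose that $Y$ is a permutation that moves $u\in L$. One of the following occurs.
\begin{itemize}
\item No other city of $L$ moves. Then $Y_u\notin L$ and $Y(L^c)\cap L=\{u\}$. By independence the probability is at most $x_uy_ue^{-\lambda+2\varepsilon}$.
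\item $Y$ swaps $u$ with some $v\in L$ and fixes the rest of $L$. For each $v$ the probability is at most $pK'(u,v)K'(v,u)e^{-\lambda+2\varepsilon}\le pS(u,v)^2e^{-\lambda+2\varepsilon}$.
\item Some $v\in L\setminus\{u\}$ moves and is not swapped with $u$. By Lemma~\ref{lem:valid}(iii) the probability is at most $\zeta$.
\end{itemize}

Let $\gamma$ be the minimum of $1-\beta_A$ over nonempty $\rho$-invariant $A\subseteq L$ with $|A|\le4$. For $B\subseteq L$ of size one or two, test $W_{B\cup\rho B}$ with the indicator of $B$. Together with \eqref{eq:c}, this gives
\begin{align*}
\gamma|B|&\le\sum_{u\in B}\PP(c\text{ moves $u$ and does not swap it with a city of }B)\\
&\le\sum_{u\in B}\Big[e^{-\lambda+2\varepsilon}\Big(x_uy_u+p\sum_{v\in L\setminus B}S(u,v)^2\Big)+\zeta\Big].
\end{align*}
If $\gamma\le\zeta$, the claim holds. Otherwise put $\Gamma=e^{\lambda-2\varepsilon}(\gamma-\zeta)$. Apply Lemma~\ref{lem:graph} to $b_u=\sqrt{x_uy_u/\Gamma}$ and the matrix $\sqrt{p/\Gamma}\,S$. Two uses of Cauchy--Schwarz then give
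\[
|L|\sqrt\Gamma\le\sum_u\sqrt{x_uy_u}+\sqrt p\,\frac{\lambda_2}{\sqrt2}\le\sqrt{1-p}\sqrt{\lambda_1}+\sqrt p\,\frac{\lambda_2}{\sqrt2}\le\sqrt{\lambda_1+\lambda_2^2/2}.
\]
By convexity in $\lambda_2\in[0,\lambda]$, we have $\lambda_1+\lambda_2^2/2\le\max(\lambda,\lambda^2/2)$. Finally $\lambda e^{-\lambda}\le1/e$ and $\frac12\lambda^2e^{-\lambda}\le2/e^2<1/e$. This proves \eqref{eq:trap}.

\medskip
\emph{Step 3: proof of (a).}
Let $A$ be a trap. For $u\in A$, invariance of $\psi_A$ gives $\E\psi_A(\tau u)=\E\psi_A(cu)\ge\beta_A\psi_A(u)$. So for $\psi=\psi_A$ the right side of \eqref{eq:test} is at most $1-\beta_A$. The sum on the left is at least $1-4/n$. Hence $\Gap\le(1+o(1))/(en^2)$.

\medskip
\emph{Step 4: there are many weakly interacting traps.}
Put $\iota=(n\log n)^{-2}$. Call distinct $u,w\in L_0$ \emph{linked} if $\PP(cu\ne u,\,cw\ne w)>\iota$. By \eqref{eq:c} and Lemma~\ref{lem:valid}(iii),
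\[
\sum_{w\in L_0\setminus\{u\}}\PP(cu\ne u,\,cw\ne w)\le\zeta+\sum_{w\ne u}K'(u,w)K'(w,u)\le2\varepsilon^2.
\]
So each city is linked to at most $2\log^8n$ others.

Starting from $L=L_0$, choose a trap in $L$. Delete its cities, the cities linked to them, and the $\rho$-images of these. This deletes at most $17\log^8n$ cities and keeps $L$ invariant. Step 2 applies until more than $n/\log n$ cities have been deleted. We obtain a family $\mathcal A$ of at least $n/(17\log^9n)$ disjoint traps, with no links between different traps.

\medskip
\emph{Step 5: proof of (b).}
Fix $\delta\in(0,1)$ and let $t\le(1-\delta)en^2\log n$. Write $\Pi_t=\sigma_t\circ\sigma_0^{-1}$, a product of $t$ independent copies of $\tau$.

Place a token on each city of each trap $A\in\mathcal A$. A token at $u$ \emph{survives} a step if $c$ fixes $u$ or swaps it with another city of $A$. It then moves to $\tau u\in A$. Define
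\[
\Phi_A=\sum_{u\in A}\psi_A(u)\,\psi_A(\Pi_tu)\,\mathbf 1\{\text{the token from $u$ survives $t$ steps}\}.
\]
Cauchy--Schwarz gives $0\le\Phi_A\le1$. Since $\psi_A$ is $\rho$-invariant, $\E[\psi_A(\tau u);\text{survival}]=\beta_A\psi_A(u)$. Hence $\E\Phi_A=\beta_A^t$.

Now take distinct $A,A'\in\mathcal A$, with $u\in A$ and $w\in A'$. For one step, let $V_u=cu$ if the token at $u$ survives, and $V_u=\dagger$ otherwise. Define $V_w$ in the same way. For $v\in A$, either $\{V_u=v\}$ or its complement is contained in $\{cu\ne u\}$. The latter event has probability at most $4\varepsilon^2$ by Lemma~\ref{lem:valid}(ii). The same holds for $w$, and $u,w$ are not linked. Taking complements changes only the sign of a covariance, so for $v\in A$ and $v'\in A'$,
\[
\big|\PP(V_u=v,V_w=v')-W(u,v)W(w,v')\big|\le\max(\iota,16\varepsilon^4)=\iota.
\]
Let $J$ be the all-ones matrix indexed by $A\times A'$, so that $\|J\|\le16$. If $F\ge0$ on $A\times A'$ is $\rho$-invariant in each argument separately, then
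\[
\E[F(\tau u,\tau w);\text{ both tokens survive}]\le\big((W_A\otimes W_{A'}+\iota J)F\big)(u,w).
\]
The right side is again nonnegative and separately invariant, so the inequality can be iterated. Taking $F=\psi_A\otimes\psi_{A'}$ and using $\iota t=o(1)$, we get
\[
\E\Phi_A\Phi_{A'}\le(\beta_A\beta_{A'}+16\iota)^t=(1+o(1))\,\E\Phi_A\,\E\Phi_{A'}.
\]

Let $\Phi=\sum_{A\in\mathcal A}\Phi_A$. By \eqref{eq:trap} and Step 4, $\E\Phi\ge n^{\delta-o(1)}$. Also $\operatorname{Var}\Phi\le\E\Phi+o((\E\Phi)^2)$. So $\Phi\ge n^{\delta/2}$ with probability $1-o(1)$. But $\Phi$ is at most the number of cities in the traps that $\Pi_t$ maps into their own trap. For a uniform permutation this number has mean at most $4$. The law of $\sigma_t$ is therefore at total variation distance $1-o(1)$ from uniform. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}

Let $K$ be the matrix of Lemma~\ref{lem:env} computed with $\nabla U$ replaced by $0$. It does not depend on $\sigma$. Let $h_u,g_u,\Lambda$ refer to $K$.

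For $v\ne u$, keep only the terms $u$ and $v$ in the normalizer of \eqref{eq:prop}. This gives $K(u,v)\le\E[1/(1+e^{-\chi})]=1/2$, where $\chi$ is a centered Gaussian, or zero if there is no coupling. So $1-\max_vK(u,v)\ge h_u/2$, and $H(K)\ge\Lambda/2$.

In each row, the gradient of $U$ multiplies the weights by factors whose ratios are at most $e^{G/2}$. Thus $e^{-G/2}K\le Q_\sigma\le e^{G/2}K$ entrywise. Since $1-\max_vQ(u,v)=\min_v\sum_{v'\ne v}Q(u,v')$, it follows that $H(Q_\sigma)\ge e^{-G/2}\Lambda/2$.

By Lemmas~\ref{lem:env} and~\ref{lem:valid}(ii), city $u$ moves in any given step with probability at most
\[
m_u=4e^Gh_ug_u\exp(-e^{-G/2}\Lambda/40).
\]
Cauchy--Schwarz gives $\sum_u\sqrt{h_ug_u}\le\Lambda$. Therefore
\[
\sum_u\sqrt{m_u}\le2e^{G/2}\Lambda\exp(-e^{-G/2}\Lambda/80)\le\frac{160}{e}\,e^G\le60e^G.
\]
It follows that $\E D_t\le\sum_u\min(1,tm_u)\le\sum_u\sqrt{tm_u}\le60e^G\sqrt t$.

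For the mixing time, fix $t$ and an initial tour from which this bound holds. For EDMALA one exists by averaging. With probability at least $1-120e^G\sqrt t/n$, the tour $\sigma_t$ agrees with it in at least $n/2$ positions. Under $\pi$, each position holds a uniform city, by cyclic invariance. So the same event has $\pi$-probability at most $2/n\le1/4$. Distance at most $1/4$ therefore forces $\sqrt t\ge n/(240e^G)$. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}

\emph{Part (a).} After averaging over $\theta_a$, the bits are proposed to flip independently with a common probability $p\le1/2$. So $h_u=g_u=h:=1-(1-p)^k\ge p$, and $H=\Lambda=nh$. Apply \eqref{eq:test} with $\psi(u)=\pm1$ according to the first bit of $z_u$. This gives
\[
\Gap\le2\max_u\PP(X\in S_n\text{ and $X_u$ differs from $u$ in the first bit}).
\]
If $H>60\log n$, this is at most $2n^{-3}$ by Lemma~\ref{lem:valid}(i).

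Otherwise $p\le h\le60(\log n)/n$. By Lemma~\ref{lem:valid}(iii) with $L=[n]$, permutations other than transpositions contribute $O(n^{-3}\log^4n)$. A transposition of two cities at Hamming distance $j$ has probability $(1-p)^d\omega^j$, where $\omega=p^2/(1-p)^2$. Hence
\[
\Gap\le2(1-p)^d\omega(1+\omega)^{k-1}+o(d^{-2})\le(2+o(1))p^2e^{-pd}+o(d^{-2})\le\frac{8+o(1)}{e^2d^2}.
\]

Conversely, DMALA with $p=2/d$ accepts every valid proposal, by symmetry. It applies the transposition along each edge of the cube with probability $p^2(1-p)^{d-2}=(4+o(1))/(ed)^2$. The Laplacian of the cube has gap $2$, so (F2) gives the matching bound.

\medskip
\emph{Part (b).} We may assume that $n$ is large. With probability at least $1-1/n$, all Gaussian coordinates drawn in the first $n^2$ steps have absolute value at most $4\sqrt{\log n}$. The complementary event contributes at most $1$ to $\E D_t$.

Put $\kappa=\alpha_a/(2\eta)\in(0,2)$. In each step, $\theta_a$ is either unchanged or updated by \eqref{eq:aux}. On the good event, induction gives
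\[
\|\theta_a\|_\infty\le\max\Big(1,\frac{\kappa+4\sqrt{\alpha_a\log n}}{1-|1-\kappa|}\Big).
\]
Consider any joint state obeying this bound. Its bits are proposed to flip independently, with log-odds within $R=O(\sqrt{\log n})$ of $-1/(2\alpha)$. Let $p=1/(1+e^{1/(2\alpha)})\le1/2$. Each bit flips with probability at most $e^Rp$, and each of its two outcomes has probability at least $e^{-R}p$. The proposal matrix at this state therefore satisfies
\[
H\ge ne^{-R}p,\qquad h_u\le ke^Rp,\qquad g_u\le(1+e^Rp)^k-1.
\]

If $ke^Rp\le1$, then $g_u\le2ke^Rp$. By Lemma~\ref{lem:valid}(ii), city $u$ moves with probability at most
\[
8k^2e^{2R}p^2\exp(-ne^{-R}p/20)=O(k^2e^{4R}/n^2).
\]
If $ke^Rp>1$, Lemma~\ref{lem:valid}(i) bounds that probability by $\exp(-ne^{-2R}/(20k))\le n^{-2}$. Summing over the $n$ cities and the $t$ steps completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:star}}

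We have $\nabla f(z_n)=5\log n\cdot\mathbf1$, and $\nabla f(z_u)=-3\log n\cdot\mathbf1$ for $u<n$. In \eqref{eq:prop}, staying has weight $1$. For distinct $u,v<n$, the moves $n\to u$, $u\to n$ and $u\to v$ have weights $1$, $n^{-1}$ and $n^{-5}$, respectively. So each transposition $(u\,n)$ is proposed with probability
\[
p=n^{-2}\big(1+n^{-1}+(n-2)n^{-5}\big)^{-(n-1)}=\frac{1+o(1)}{en^2}.
\]
It is always accepted, since it is its own inverse and $\pi$ is uniform. The Laplacian of the star has gap $1$, so $\Gap\ge p$ by (F2).

Every other nontrivial valid proposal includes a move $u\to v$ with $u,v<n$. Such proposals have total probability at most $n^{-3}$ per step. For $O(n^2\log n)$ steps, the chain can thus be coupled, with probability $1-o(1)$, to one that performs a star-shuffle step with probability $np$ and otherwise waits. By time $(1+2\delta)en^2\log n$, that chain has performed at least $(1+\delta)n\log n$ such steps with probability $1-o(1)$. Now (F3) gives $\tmix\le(e+o(1))n^2\log n$. Theorem~\ref{thm:flat} gives both lower bounds. \qed

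\subsection{Proof of Proposition~\ref{prop:penalty}}

Let $\nu_v$ count the occurrences of city $v$ in the current word. The target weight is $n^{-\sum_v\nu_v^2}$. A position holding $u$ gives weight $1$ to staying and weight $n^{\nu_u-\nu_v-2}$ to each $v\ne u$. Let $Z$ denote the product of the $n$ normalizers. At a tour, $Z\le(1+1/n)^n\le e$.

Consider a word $x$ with exactly one missing city. The two colliding positions have normalizers at most $3$, and the others at most $1+2/n$. Hence $Z(x)\le9e^2$. If $x$ differs from a tour $\sigma$ in one position, its target weight is $n^{-2}$ times that of $\sigma$. The Metropolis--Hastings rule gives
\[
P(\sigma,x)=\frac{n^{-2}}{\max(Z(\sigma),Z(x))},\qquad P(x,\sigma)=\frac1{\max(Z(\sigma),Z(x))}.
\]

Two tours that differ by a transposition are joined through two such words. Put $a=(9e^2)^{-2}$. The chain watched only on $S_n$ thus applies each transposition with probability at least $2a/n^2$, and holds with probability at least $1/e\ge a/n$. By invariance under relabeling positions, it is a random walk on $S_n$. Its step law has the form $a\mu+(1-a)\mu'$, where $\mu$ is the random-transposition law of (F3) and $\mu'$ is a probability law.

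Since $\mu$ is a class function, it commutes with $\mu'$ under convolution. The distance from uniform after $m$ returns is therefore at most the expected distance after $\mathrm{Bin}(m,a)$ random transpositions. By (F3), this is $o(1)$ for $m=\lceil a^{-1}n\log n\rceil$.

A word with $j$ missing cities has $\sum_v\nu_v^2\ge n+2j$, and it arises from a tour by changing $j$ positions. So the total target weight, divided by that of $S_n$, is at most
\[
\sum_j\binom njn^jn^{-2j}\le e.
\]
By Kac's formula, the mean return time to $S_n$ from a uniform tour is at most $e$. By symmetry it is the same from every tour. The $m$-th return therefore takes at most $em$ steps in expectation. \qed

\end{document}
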